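# A short proof of Ricceri's theorem on infima of integral functionals over sub-level sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ricceri showed that minimizing $\int_T\gamma\,\varphi(u)\,d\mu$ over the functions $u\in L^p(T,Y)$ with $\int_T\gamma\,\psi(u)\,d\mu\le r\int_T\gamma\,d\mu$ reduces to minimizing $\varphi$ on $\psi^{-1}(r)$. His hypothesis is that $\varphi+\lambda\psi$ is coercive and has exactly one global minimum for all $\lambda$ in an interval, which determines the admissible levels $r$. The earlier proofs rest on topological minimax theorems. We prove the full statement directly, with a single extraction of a weakly convergent subsequence. We also show that coercivity cannot be omitted, which answers a question of Ricceri.

**Key words:** Integral functional; $L^p$-space; Lagrange multiplier; dual function; coercivity.

**2020 Mathematics Subject Classification:** 49J27; 49N15.

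&nbsp;

We work in the setting of [4]. Fix a $\sigma$-finite measure space $(T,\mathcal F,\mu)$ with $\mu(T)>0$, a reflexive real Banach space $Y$ and a number $p>0$. The functionals $\varphi,\psi:Y\to\mathbf R$ are sequentially weakly lower semicontinuous and satisfy, for some $C>0$,

$$\min\{\varphi(y),\psi(y)\}\ge -C(1+\|y\|^p)\qquad(y\in Y).\tag{1}$$

For $0\le\lambda<+\infty$, write $M_\lambda$ for the set of global minima of $\varphi+\lambda\psi$, and let $M_{+\infty}=\emptyset$. Given $0\le a<b\le+\infty$, set

$$\alpha=\max\Big\{\inf_Y\psi,\ \sup_{M_b}\psi\Big\},\qquad \beta=\min\Big\{\sup_Y\psi,\ \inf_{M_a}\psi\Big\},$$

where $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

Fix also a non-negative, non-zero weight $\gamma\in L^\infty(T)\cap L^1(T)$, and let $\Gamma=\int_T\gamma\,d\mu$. For $u\in L^p(T,Y)$, the space of strongly measurable functions with $\int_T\|u\|^p\,d\mu<+\infty$, set

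$$\Phi(u)=\int_T\gamma(t)\varphi(u(t))\,d\mu,\qquad \Psi(u)=\int_T\gamma(t)\psi(u(t))\,d\mu .$$

The integrands are measurable because $\varphi$ and $\psi$ are norm lower semicontinuous, and their negative parts are integrable by (1). So $\Phi$ and $\Psi$ are well defined, with values in $]-\infty,+\infty]$.

Our purpose is to give a simple proof of the main result of [4].

**THEOREM 1** (Ricceri). – *Suppose that, for every $\lambda\in\,]a,b[$, the functional $\varphi+\lambda\psi$ is coercive and $M_\lambda$ is a singleton. Then, whenever $\alpha<r<\beta$,*

$$\inf\{\Phi(u):u\in L^p(T,Y),\ \Psi(u)\le r\Gamma\}=\Gamma\inf_{\psi^{-1}(r)}\varphi .\tag{2}$$

The difficulty lies in the following fact, which [4] quotes from [3] as Theorem A.

**LEMMA 1.** – *Under the hypotheses of Theorem 1, for every $r\in\,]\alpha,\beta[$ there are $\lambda_r\in\,]a,b[$ and $y_r\in M_{\lambda_r}$ with $\psi(y_r)=r$.*

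In [3], which treats a more general topological setting, Ricceri first proves a minimax theorem by a connectedness argument and an exhaustion. To apply it, he shows that the minimum point depends continuously on $\lambda$, using a monotonicity property. He then constructs a saddle point and examines it case by case. His later survey [5, Sections 3 and 8] also goes through a saddle point, obtained from another minimax theorem.

The proof below needs no minimax theorem, no connectedness argument, and no continuity or monotonicity property of the minimum points. As in [3], the multiplier is a maximum point of the dual function. We then perturb this point along a segment. This device is classical for convex-concave functions (see the proof of Proposition 2.1 in Chapter VI of [1]), and the role of a unique minimizer is familiar from Lagrangian relaxation [2]. What we observe is that, with no convexity, one use of the device both excludes the endpoints $a,b$ and gives $\psi(y_r)=r$.

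*Proof of Lemma 1.* For $\nu\in[a,b]\cap\mathbf R$, put

$$L_\nu=\varphi+\nu(\psi-r),\qquad g(\nu)=\inf_Y L_\nu\in[-\infty,+\infty[ .$$

Each $L_\nu$ is sequentially weakly lower semicontinuous, since $\nu\ge0$. The function $g$ is upper semicontinuous, being an infimum of affine functions, and it is finite on $]a,b[$. If $b=+\infty$, then $g(\nu)\to-\infty$ as $\nu\to+\infty$, because $\psi<r$ at some point. Hence $g$ attains a finite maximum $m$ at some $\lambda\in[a,b]\cap\mathbf R$. We claim that

$$\text{for each } c\in\,]a,b[\ \text{ there is } y\in M_\lambda \text{ with }\ (c-\lambda)(\psi(y)-r)\le0 .\tag{3}$$

For $n\ge2$, the number $\nu_n=(1-\frac1n)\lambda+\frac1n c$ lies in $]a,b[$, so we can take $z_n\in M_{\nu_n}$. Then

$$\Big(1-\frac1n\Big)L_\lambda(z_n)+\frac1nL_c(z_n)=g(\nu_n)\le m .$$

Inserting here the bounds $L_\lambda\ge m$ and $L_c\ge g(c)$, one at a time, we get

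$$L_c(z_n)\le m,\qquad L_\lambda(z_n)\le m+\frac{m-g(c)}{n-1}.$$

Since $L_c$ is coercive, $\{z_n\}$ is bounded, and a subsequence converges weakly to some $y$. Lower semicontinuity gives $L_c(y)\le m$ and $L_\lambda(y)\le m=\inf_YL_\lambda$. Thus $y\in M_\lambda$ and $L_c(y)\le m=L_\lambda(y)$, which is (3).

If $\lambda=a$, then (3) gives $y\in M_a$ with $\psi(y)\le r$, contrary to $r<\beta$. If $\lambda=b$, it gives $y\in M_b$ with $\psi(y)\ge r$, contrary to $r>\alpha$. So $\lambda\in\,]a,b[$, and $M_\lambda$ has a single element $y_r$. Taking $c$ on each side of $\lambda$ in (3) yields $\psi(y_r)=r$. $\triangle$

The passage to integrals follows the plan of [4]: integrate the multiplier inequality, then truncate a constant function. We truncate at a level $s<r$, for the reason given in Remark 1.

*Proof of Theorem 1.* For $s\in\,]\alpha,\beta[$, take $\lambda_s$ and $y_s$ from Lemma 1 and put $h(s)=\varphi(y_s)$. Then

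$$\varphi(y)\ge h(s)+\lambda_s(s-\psi(y))\qquad(y\in Y).\tag{4}$$

In particular, $h(s)=\inf_{\psi^{-1}(s)}\varphi$. Choosing $y=y_{s'}$ in (4) gives $h(s')\ge h(s)+\lambda_s(s-s')$ for all $s,s'\in\,]\alpha,\beta[$. So $h$ has a supporting line at every point of this open interval. It is therefore convex, and hence continuous.

Let $u\in L^p(T,Y)$ satisfy $\Psi(u)\le r\Gamma$. Take $s=r$ and $y=u(t)$ in (4), multiply by $\gamma(t)$ and integrate. This gives

$$\Phi(u)\ge h(r)\Gamma+\lambda_r\big(r\Gamma-\Psi(u)\big)\ge h(r)\Gamma .$$

For the opposite inequality, fix $s\in\,]\alpha,r[$. Let $u_n$ equal $y_s$ on the set $\{\gamma>1/n\}$ and $0$ elsewhere. That set has finite measure, so $u_n\in L^p(T,Y)$. By dominated convergence,

$$\Psi(u_n)\to s\Gamma<r\Gamma,\qquad \Phi(u_n)\to h(s)\Gamma .$$

Hence the left-hand side of (2) is at most $h(s)\Gamma$. Letting $s\to r^-$ proves (2). $\triangle$

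**REMARK 1.** – The argument in [4] tests the infimum with the function $u$ equal to $y_r$ on a set $E$ of finite measure and to $0$ elsewhere. For this function,

$$\Psi(u)=r\Gamma+(\psi(0)-r)\int_{T\setminus E}\gamma\,d\mu .$$

So $u$ violates the constraint when $\psi(0)>r$ and $\mu(\{\gamma>0\})=+\infty$. The hypotheses allow $\psi(0)>r$: take $Y=\mathbf R$, $\varphi(y)=y$, $\psi(y)=(y-2)^2$, $a=0$, $b=+\infty$ and $r=1$. Working at a level $s<r$ covers this case too.

**REMARK 2.** – Ricceri asks in [4, Remark 2], and again in [5, Section 8], whether Theorem 1 remains true without coercivity. It does not. Take $Y=\mathbf R$, $a=0$, $b=+\infty$ and

$$\varphi(y)=\begin{cases}0&\text{if } y\le0\\ 2e^{-2y}-e^{-y}-1&\text{if } y>0,\end{cases}\qquad 
\psi(y)=\begin{cases}|y+2|&\text{if } y\le0\\ 1+e^{-y}&\text{if } y>0.\end{cases}$$

Both functions are continuous and bounded below. For $y\le0$, the function $\varphi+\lambda\psi$ equals $\lambda|y+2|$. For $y>0$, it equals $2x^2+(\lambda-1)(1+x)$, where $x=e^{-y}\in\,]0,1[$. If $\lambda\ge1$, its only global minimum is $y=-2$. If $0\le\lambda<1$, its only global minimum corresponds to $x=(1-\lambda)/4$, where its value is negative. Thus $M_\lambda$ is a singleton for every real $\lambda\ge0$, and $\alpha=0$, $\beta=5/4$.

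Now let $r=1$, $T=[0,1]$ with Lebesgue measure, and $\gamma=1$. Since $\psi^{-1}(1)=\{-3,-1\}$, the right-hand side of (2) is $0$. But the function $u$ equal to $-2$ on $[0,\frac12]$ and to $\log2$ on $]\frac12,1]$ has $\Psi(u)=\frac34$ and $\Phi(u)=-\frac12$. So (2) fails.

We close with the form of the theorem announced in the abstract of [4].

**COROLLARY 1.** – *Suppose that the hypotheses of Theorem 1 hold with $a=0$ and $b=+\infty$, and that $\varphi$ does not attain its infimum. Then (2) holds for every $r>\inf_Y\psi$.*

PROOF. Here $M_a=M_b=\emptyset$, so $\alpha=\inf_Y\psi$ and $\beta=\sup_Y\psi$. If $\beta$ were finite, then $\varphi\ge(\varphi+\psi)-\beta$ would be coercive and would attain its infimum. Hence $\beta=+\infty$, and Theorem 1 applies. $\triangle$
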